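\documentclass[reprint,twocolumn,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\delay}{\tau_d}
\newcommand{\w}{\text{w}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Linear stability of delay-driven replay in the amplitude--phase model\\
without eigenvalue continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The hippocampus reactivates stored sequences in both temporal orders and at
several speeds. Reich, Cook, Obermayer, and Vilimelis Aceituno model these
events as waves in a delay-coupled neural field, which they reduce to an
amplitude--phase system with frozen weights and a constant phase correction.
Their main analytical result is that this reduced system has a discrete family
of forward and reverse waves, and that a wave of angular speed $\omega$ is
linearly stable whenever $(\tau_r\omega)^2\le 1/2$, where $\tau_r$ is the firing
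rate time constant. We give a simpler proof. A mode that does not decay was no
larger one delay ago than it is now. After a suitable normalization, this remark
becomes a single chain of inequalities that gives the stability bound, and whose
equality case gives the Hopf frequency. The proof needs no quartic expansion, no
separate treatment of zero speed, and no continuation of eigenvalues. As a
separate complement, we find the exact linear stability threshold of the reduced
system for each delay.
\end{abstract}

\maketitle

\section{Introduction}

When an animal pauses after running along a track, its hippocampus can reproduce
the sequence of visited places, including in reverse order~\cite{foster}. Reich
\emph{et al.}~\cite{reich} proposed that transmission delays allow a recurrent
circuit to do this even if its learning rule is temporally asymmetric. They
approximate a neural field on a ring by two delay equations for the amplitude and
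phase of its fundamental mode. Replays are the uniformly rotating solutions of
these equations, and their speeds form a discrete set containing both signs.

Which of these replays persist is a question of stability. The answer in
Ref.~\cite{reich} is that a replay of angular speed $\omega$ is linearly stable
in the reduced system, for any delay, if $(\tau_r\omega)^2\le1/2$, and that a
Hopf bifurcation can only have a frequency $\Omega$ with
$(\tau_r\Omega)^2=2(\tau_r\omega)^2-1$. After the linearization, that proof has
three stages. It locates imaginary eigenvalues by expanding squared moduli,
establishes stability at zero speed, and carries stability to other speeds by
continuity of the spectrum.

Here we replace all three stages by one estimate. The idea is to normalize a
perturbation by the change of its phase over one delay. The phase of a
non-decaying mode must then lie in the half-plane $\re\vartheta\le-1/2$, which
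the equations of motion allow only if $(\tau_r\omega)^2>1/2$. This proves the
full result, including the endpoint and the frequency formula
(Sec.~\ref{sec:stability}). We then show, by an additional argument, exactly
where faster replays lose linear stability (Sec.~\ref{sec:sharp}). Like the
stability result of Ref.~\cite{reich}, both of our theorems concern the reduced
system.

\section{Neural Field Model and Learning}
\label{sec:model}

This section recalls the model of Ref.~\cite{reich}. The theorems below depend
only on its final equation, Eq.~\eqref{eq:model}.

\subsection{Neural activity and learned weights}

Without external input, the firing rate on the ring $\mathbb R/T\mathbb Z$ obeys
\begin{equation}
 \tau_r\partial_t r(x,t)=-r(x,t)+\sigma\big([\w*r](x,t-\delay)\big),
 \label{eq:field}
\end{equation}
with time constant $\tau_r>0$, delay $\delay>0$, Heaviside function $\sigma$, and
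weight kernel $\w$. We denote the fundamental Fourier coefficient of a function
on the ring by $\hat f=\frac2T\int_0^Tf(x)e^{-2\pi ix/T}dx$.

During learning, a stimulus imposes a wave $r=R(x-t)$ with $\hat R\ne0$. The
differential Hebbian rule with decay factor $\gamma>0$ is at equilibrium when
\begin{equation*}
 \gamma T\,\w(x)=-\int_0^T R(y+\delay)R'(x+y)\,dy .
\end{equation*}
Hence $\gamma T\hat\w=-i\pi e^{-2\pi i\delay/T}|\hat R|^2$, and $\hat\w$ has the
phase
\begin{equation}
 \theta_\w=-\frac\pi2-\frac{2\pi\delay}{T}.
 \label{eq:weightphase}
\end{equation}
The weights are frozen during replay.

\subsection{Reduced dynamics}

The square wave $\sigma(\cos(2\pi x/T+\psi))$ has fundamental coefficient
$\frac2\pi e^{i\psi}$. This motivates the following equation for
$z(t)=\hat r(t)\ne0$:
\begin{equation}
 \tau_r\dot z(t)=-z(t)+\frac2\pi e^{i\alpha}\frac{z(t-\delay)}{|z(t-\delay)|},
 \label{eq:model}
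\end{equation}
where $\alpha=\theta_\w+\varepsilon$. In polar coordinates it is Eq.~(12) of
Ref.~\cite{reich}. For a sinusoidal kernel it follows exactly from
Eq.~\eqref{eq:field}, with $\varepsilon=0$. For other kernels it is an
approximation, in which the constant $\varepsilon$ corrects for a skewed activity
profile. We allow any real $\alpha$. This covers symmetric and asymmetric weights
and any value of $\varepsilon$, including one chosen separately for each replay.

\section{Replay Solutions}
\label{sec:solutions}

A replay is a solution $z^*(t)=ae^{i(\theta_0-\omega t)}$ of Eq.~\eqref{eq:model}
with $a>0$. It travels around the ring with velocity $v=T\omega/2\pi$, where
$v=1$ is the velocity of the stimulus. (Our $\omega$ is written $\dot\theta_r^*$
in Ref.~\cite{reich}.) From now on we measure time in units of $\tau_r$ and put
\begin{equation*}
 q=\tau_r\omega,\qquad D=\delay/\tau_r .
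\end{equation*}
Inserting $z^*$ into Eq.~\eqref{eq:model} gives
\begin{equation}
 a(1-iq)=\frac2\pi e^{i(\alpha+Dq)} .
 \label{eq:wave}
\end{equation}
Comparing moduli and arguments, we find that this is equivalent to
\begin{equation}
 a=\frac{2}{\pi\sqrt{1+q^2}},\qquad Dq+\arctan q=2\pi k-\alpha
 \label{eq:speeds}
\end{equation}
for some $k\in\mathbb Z$. The map $q\mapsto Dq+\arctan q$ is an odd increasing
bijection of $\mathbb R$. Up to rotation, there is therefore exactly one replay
for each $k$. It runs forward if $2\pi k>\alpha$, runs in reverse if
$2\pi k<\alpha$, and stands still if $2\pi k=\alpha$. Both directions occur for
every weight phase, and in particular for the asymmetrically learned
phase~\eqref{eq:weightphase}.

\section{Replay Stability Analysis}
\label{sec:stability}

We write a perturbed replay as $z=z^*e^{\rho+i\vartheta}$ with real $\rho$ and
$\vartheta$, and set $\Delta(t)=\vartheta(t-D)-\vartheta(t)$. Dividing
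Eq.~\eqref{eq:model} by $z$ and using Eq.~\eqref{eq:wave} gives
\begin{equation*}
 \dot\rho+i\dot\vartheta=(1-iq)\big(e^{-\rho+i\Delta}-1\big).
\end{equation*}
The linearization can be read off:
\begin{equation}
 \dot\rho=-\rho+q\Delta,\qquad \dot\vartheta=\Delta+q\rho .
 \label{eq:linear}
\end{equation}
A number $s\in\mathbb C$ is an eigenvalue if Eq.~\eqref{eq:linear} has a nonzero
complex solution $(\rho_0,\vartheta_0)e^{st}$, that is, if
\begin{subequations}\label{eq:mode}
\begin{gather}
 (1+s)\rho_0=q\Delta_0,\qquad s\vartheta_0=\Delta_0+q\rho_0,
 \label{eq:mode_a}\\
 \vartheta_0+\Delta_0=e^{-sD}\vartheta_0 .
 \label{eq:mode_b}
\end{gather}
\end{subequations}
Equivalently, $s$ is a zero of the determinant
\begin{equation}
 \chi(s)=(1+s)^2+q^2-(1+s+q^2)e^{-sD}.
 \label{eq:chi}
\end{equation}
With $s=\tau_r\lambda$, this is the characteristic equation~(28) of
Ref.~\cite{reich}. Rotating the replay produces the eigenvalue $s=0$, which is
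always simple because
\begin{equation}
 \chi'(0)=1+(1+q^2)D>0 .
 \label{eq:simple}
\end{equation}
The replay is called \emph{linearly stable} if all other eigenvalues have
negative real part.

\begin{theorem}[Reich \emph{et al.}~\cite{reich}]\label{thm:main}
Let $\tau_r,\delay>0$ and $\alpha\in\mathbb R$. A replay of Eq.~\eqref{eq:model}
is linearly stable if $(\tau_r\omega)^2\le1/2$. For a replay of any speed, an
eigenvalue $s=i\tau_r\Omega$ with real $\Omega\neq0$ satisfies
$(\tau_r\Omega)^2=2(\tau_r\omega)^2-1$.
\end{theorem}

\begin{proof}
Let $s\ne0$ be an eigenvalue with $\re s\ge0$. If $\Delta_0$ were zero,
Eq.~\eqref{eq:mode_a} would give $\rho_0=\vartheta_0=0$. So we may scale the mode
to have $\Delta_0=1$, and Eq.~\eqref{eq:mode_a} then gives
\begin{equation*}
 \vartheta_0=\frac1s\Big(1+\frac{q^2}{1+s}\Big)
 =\frac{1+q^2}{s}-\frac{q^2}{1+s}.
\end{equation*}
By Eq.~\eqref{eq:mode_b}, $|\vartheta_0+1|\le|\vartheta_0|$, which means that
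$\re\vartheta_0\le-1/2$. Since $\re(1/s)\ge0$,
\begin{equation}
 \frac12\;\le\;-\re\vartheta_0\;\le\;\re\frac{q^2}{1+s}\;\le\;\frac{q^2}{|1+s|}.
 \label{eq:chain}
\end{equation}
As $|1+s|>1$, this forces $q^2>1/2$, proving the first claim. If
$s=i\tau_r\Omega$, then $|e^{-sD}|=1$ and $\re(1/s)=0$. The first two
inequalities become equalities, so $1/2=q^2/(1+\tau_r^2\Omega^2)$, which is the
second claim.
\end{proof}

The constant $1/2$ thus has a geometric origin: the line $\re\vartheta_0=-1/2$
consists of the points equally far from $0$ and $-1$.

\section{Sharpness}
\label{sec:sharp}

The proof of the main result is complete. We now turn to the speeds that it
leaves undecided, whose stability was explored by simulation in
Ref.~\cite{reich}. For $q^2>1/2$, define
\begin{equation}
 \nu=\sqrt{2q^2-1},\qquad \Phi=D\nu+2\arctan\frac\nu3 .
 \label{eq:Phi}
\end{equation}

\begin{theorem}\label{thm:exact}
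Let $\tau_r,\delay>0$ and $\alpha\in\mathbb R$. A replay of Eq.~\eqref{eq:model}
with $q^2>1/2$ is linearly stable if and only if $\Phi<2\pi$. The number of its
eigenvalues with positive real part, counted with multiplicity, is twice the
number of integers $n\ge1$ with $2\pi n<\Phi$.
\end{theorem}

The proof, which does follow eigenvalues as the speed varies, is in
Appendix~\ref{app:exact}. Since $\Phi$ increases with $|q|$, each delay has one
critical speed $q_c$, and the linearly stable replays are exactly those with
$|q|<q_c$. Moreover, any $q$ with $q^2>1/2$ has $\Phi>2\pi$ for large $D$, and
solves Eq.~\eqref{eq:speeds} for a suitable $\alpha$. The constant $1/2$ in
Theorem~\ref{thm:main} therefore cannot be increased.

As an illustration, take the default values $T=35$~ms, $\tau_r=2$~ms, and
$\delay=5$~ms of Ref.~\cite{reich}, with the learned
phase~\eqref{eq:weightphase} and $\varepsilon=0$. Solving $\Phi=2\pi$ and
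Eq.~\eqref{eq:speeds} numerically gives $q_c\approx1.60$ and the following
replays.
\begin{center}
\begin{tabular}{r@{\qquad}r@{\qquad}r@{\qquad}l}
 $k$ & $q$ & $v$ & Linear stability\\
 \hline
 $-2$ & $-3.52$ & $-9.81$ & unstable\\
 $-1$ & $-1.18$ & $-3.28$ & stable\\
 $0$ & $0.73$ & $2.04$ & stable\\
 $1$ & $3.00$ & $8.36$ & unstable
\end{tabular}
\end{center}
Exactly one forward and one reverse replay are stable, and both have $q^2>1/2$.
Their velocities are consistent with the roughly twofold forward and threefold
reverse speeds simulated in Fig.~3 of Ref.~\cite{reich}.

\section{Discussion}

The stability bound and the Hopf frequency of the reduced replay model are the
inequality and the equality case of one estimate, Eq.~\eqref{eq:chain}. The
estimate uses only a partial fraction and the fact that $|e^{-sD}|\le1$ for
$\re s\ge0$.

\subsection{Relation to previous work}

The model, its reduction, the learned phase, the speed equation, and the
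statement of Theorem~\ref{thm:main} are due to Reich
\emph{et al.}~\cite{reich}. Their proof is in Sec.~IV and Appendices~E--G of that
paper. A continuation argument such as theirs relies on the continuity of the
zeros of $\chi$, and on the fact that no zero enters the right half-plane through
the origin or from infinity. Equation~\eqref{eq:chain} treats all nonzero points
of the closed half-plane at once, so these questions do not arise.

The inequality $|e^{-sD}|\le1$ is a classical tool, and Ref.~\cite{reich} uses it
at zero speed. Tests for delay-independent stability that compare the moduli of
the two polynomials in a characteristic function go back to
Tsypkin~\cite{tsypkin}; see Refs.~\cite{niculescu,yanchuk} for modern accounts.
Applied directly to Eq.~\eqref{eq:chi}, that comparison leads to a quartic,
either on the imaginary axis, where a further argument must extend the conclusion
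to the half-plane, or in two real variables. Exchanging a disk for a half-plane
by a M\"obius map is also a familiar device, from passivity
theory~\cite{anderson} and from the substitution of Rekasius~\cite{rekasius}. Our
contribution is the normalization $\Delta_0=1$. It selects the map
$\vartheta_0=1/(e^{-sD}-1)$, for which the comparison splits into two first-order
fractions, one of which can be discarded by its sign.

Counting crossings of the imaginary axis, as in Appendix~\ref{app:exact}, is a
standard method~\cite{cooke,niculescu}. What we add is the explicit threshold for
this model. Yanchuk and Sieber~\cite{sieber} give general large-delay stability
criteria for rotating waves. Parks and Kilpatrick~\cite{parks} found discrete
wave speeds and motion reversal in a different delayed neural field. Envelope
equations that combine a delay, a filter, and a saturating gain, as
Eq.~\eqref{eq:model} does, also describe optoelectronic
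oscillators~\cite{banerjee}.

\subsection{Scope of the reduction}

Both theorems describe the spectrum of Eq.~\eqref{eq:model} linearized about a
replay. They give no estimate of basins of attraction or of switching caused by
noise. For a kernel with higher harmonics, the phase correction in the full
field~\eqref{eq:field} may itself respond to a perturbation. The reduction
neglects this effect, and we make no claim that its thresholds are exact for such
fields.

\appendix

\section{Derivation of the exact stability threshold}
\label{app:exact}

We prove Theorem~\ref{thm:exact} by fixing $D$ and varying $\kappa=q^2$ in
Eq.~\eqref{eq:chi}. The proof of Theorem~\ref{thm:main} applies to every
$\kappa\ge0$, since it uses only Eq.~\eqref{eq:mode}.

\textbf{Imaginary eigenvalues.}
Let $\kappa>1/2$. By Theorem~\ref{thm:main}, the only possible nonzero imaginary
eigenvalues are $s=\pm i\nu$. At these points $\kappa=(1-s^2)/2$, so that
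\begin{equation*}
 \chi(s)=\frac{1+s}{2}\Big[3+s-(3-s)e^{-sD}\Big].
\end{equation*}
They are therefore eigenvalues exactly when
\begin{equation}
 e^{-i\nu D}=\frac{3+i\nu}{3-i\nu}=e^{2i\arctan(\nu/3)},
 \label{eq:crossing}
\end{equation}
that is, when $\Phi=2\pi n$ for an integer $n$. Since $\Phi>0$, we have $n\ge1$.

\textbf{Crossing direction.}
At such an eigenvalue $e^{-sD}\ne1$, by Eq.~\eqref{eq:crossing}. Thus
$u(s)=1/(1-e^{-sD})$ is analytic and nonzero nearby, and
\begin{equation*}
 u\chi=\kappa-K(s),\qquad K(s)=-(1+s)(1+su).
\end{equation*}
We have $u'=Du(1-u)$, and Eq.~\eqref{eq:crossing} gives $u=(s-3)/(2s)$ at
$s=\pm i\nu$. At these points,
\begin{align*}
 K'(s)&=-(1+su)-(1+s)(u+su')\\
 &=\frac32-s+\frac{3}{2s}+\frac D4\,(9-s^2)\Big(1+\frac1s\Big),
\end{align*}
and hence
\begin{equation*}
 \re K'(\pm i\nu)=\frac32+\frac D4\,(9+\nu^2)>0 .
\end{equation*}
The zeros $\pm i\nu$ are therefore simple. By the implicit function theorem they
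move with $ds/d\kappa=1/K'(s)$, so they cross the imaginary axis from left to
right as $\kappa$ increases.

\textbf{Counting.}
The entire function $\chi(s)/s$ depends continuously on $\kappa$, uniformly for
$s$ in compact sets. It does not vanish at $s=0$, by Eq.~\eqref{eq:simple}, and
its zeros with $\re s\ge0$ satisfy $|1+s|\le2\kappa$, by Eq.~\eqref{eq:chain}. By
Rouch\'e's theorem, the number of its zeros with $\re s>0$ can change only
through the crossings found above. This number is zero for $\kappa\le1/2$, by
Theorem~\ref{thm:main}. As $\kappa$ increases from $1/2$, the quantity $\Phi$
increases strictly from $0$, and the number grows by two immediately after $\Phi$
passes each positive multiple of $2\pi$. This is the stated count. Finally, the
closed right half-plane contains no nonzero eigenvalue if $\Phi<2\pi$, contains
$\pm i\nu$ if $\Phi=2\pi$, and contains eigenvalues with positive real part if
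$\Phi>2\pi$. This proves Theorem~\ref{thm:exact}.

\end{document}
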